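# A Gap Theorem for Linear Threshold Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abelson showed that certain conjunctions of arbitrarily many conditions can be computed by only two linear threshold elements. We ask when such a saving is possible, and find that it is all or nothing. The conjunction of $m$ disjoint copies of a fixed condition needs at most two elements if the condition is equivalent to a system of linear equations over the rationals. Otherwise it needs a number proportional to $m$, even with unbounded weights and adaptively chosen elements. Consequently, every translation invariant predicate which tests widely separated parts of a figure independently has either rank at most 2 or rank proportional to the size of the retina. The lower bound covers predicates of constant randomized communication complexity, such as "$X$ is made up of closed curves".

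## 1. Introduction

This paper continues the study of linear threshold machines begun by Abelson [1], in the setting of Minsky and Papert [2]. A *retina* $R$ is a set of points. A *figure* is a finite subset of $R$, which we identify with its vector of zeros and ones. A *predicate* is a function on figures with values 0 and 1, and a *linear threshold function* is a predicate of the form

$$\varphi(X)=\Big\lceil \sum_{x\in X}\mu(x)>\theta\Big\rceil ,$$

where the brackets denote truth value. The *rank* of a predicate is the least number of linear threshold functions whose values determine it.

Most of the results in [1] are negative. The exception is the Stratification Theorem, by which two elements with very large weights can check any number of conditions of the form "these points are all in $X$ or all outside $X$". Many geometric predicates are likewise conjunctions of small conditions, one for each part of the retina. So we ask:

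*Which conjunctions can be stratified? When stratification fails, can a machine still manage with far fewer elements than there are conditions?*

Call a predicate *flat* if the figures it accepts are exactly the zero-one solutions of a system of linear equations over the rationals. Flat predicates have rank at most 2. We prove that a conjunction of $m$ non-flat conditions, on disjoint sets of bounded size, has rank proportional to $m$. It follows that a predicate defined on the plane grid by finitely many forbidden patterns has rank either at most 2 or proportional to $|R|$.

For an illustration, let $X$ be a drawing made of unit segments of the grid. Let $h$ and $v$ count the horizontal and vertical segments of $X$ at a grid point. Then

$$\psi_{\rm turn}(X)=\lceil h=v \text{ at every grid point}\rceil$$

has rank at most 2, while

$$\psi_{\rm even}(X)=\lceil h+v \text{ is even at every grid point}\rceil$$

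requires a constant times $|R|$ elements, in a loop-free network of any depth. These are the six-vertex and eight-vertex rules of statistical mechanics. The second says that $X$ is made up of closed curves.

Since [1], lower bounds for unrestricted threshold networks have come mainly from communication complexity. Gröger and Turán [3] and Roychowdhury, Orlitsky and Siu [4] obtained linear bounds for the inner product modulo 2. Nisan [5] showed that any randomized communication bound carries over with the loss of a logarithm, and Viola [6] sharpened the version with several players. Chattopadhyay, Lovett and Vinyals [7] went beyond randomized bounds by studying two players with an equality oracle.

None of these methods gives a growing bound for $\psi_{\rm even}$. However the retina is divided between two players, this predicate is a single equality test. With more players, a constant number of bits from each suffices, given shared random coins. Another line of work concerns slicing the edges of a cube. It has raised Abelson's bound for parity to order $|R|/\log|R|$ (Wang and Zhang; see [8]), but it does not apply to adaptively chosen elements. Closure under *integer* affine combinations, a weaker condition than flatness, appears in the work of Chen, Jansen and Pieterse [9] on sparsifying constraints. The predicate $\psi_{\rm even}$ has this weaker property.

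Section 2 gives the definitions and the upper bound. Section 3 states the Conjunction Theorem and reduces it to a theorem about polyhedra, which is proved in Sections 4 and 5. Section 6 deduces the Gap Theorem for geometric predicates, and Section 7 gives examples.

## 2. Adaptive Machines; Flat Predicates

**Definition 2.1.** An *adaptive machine* evaluates linear threshold functions one after another, choosing each according to the earlier answers, and then announces a value. The *adaptive rank* of $\psi$ is the least $r$ such that some adaptive machine computes $\psi$ with at most $r$ evaluations on every figure.

This is also known as linear decision tree depth. On a finite retina,

$$\text{adaptive rank}\le\text{rank}\le|R| .$$

Consider a loop-free network of $r$ threshold elements, each of which may see both the retina and the earlier elements. Evaluating the elements in order gives an adaptive machine with $r$ evaluations. So our lower bounds apply to all such networks. We place no restrictions on the weights, and in particular do not assume the finite sensitivity of [1, §2.5].

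**Definition 2.2.** An *affine combination* is a finite linear combination whose coefficients are rational and sum to 1. A predicate is *flat* if it accepts every figure which is an affine combination of accepted figures.

This agrees with the description by equations in Section 1.

**Theorem 2.3.** *A flat predicate on a finite or countable retina has rank at most 2.*

**Proof:** We may assume that some figure $X_0$ is accepted. Let $E$ be the space of finitely supported rational vectors on $R$. Let $V$ be the subspace spanned by the vectors $X-X_0$ with $X$ accepted. By flatness, a figure $X$ is accepted if and only if $X-X_0\in V$.

The space $E/V$ has at most countable dimension, so it embeds in $\mathbb R$ as a rational vector space. Hence there is a $\mathbb Q$-linear map $\mu:E\to\mathbb R$ with kernel $V$. Then $X$ is accepted if and only if $\sum_{x\in X}\mu(x)=\mu(X_0)$, and two threshold functions test this equality. ∎

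Packing many equations into one is the idea behind [1, Theorem 6.1], and is now standard [10]. Our concern is the converse.

## 3. Conjunctions

**3.1 Conjunction Theorem.** *For each $k$ there is a constant $c_k>0$ with the following property. Let a finite retina be divided into blocks of at most $k$ points. Let $\psi_i$ be a predicate on the $i$-th block which accepts at least one figure, and suppose that exactly $m$ of the $\psi_i$ are not flat. Then $\psi=\bigwedge_i\psi_i$ satisfies*

$$c_k\,m\ \le\ \text{adaptive rank of }\psi\ \le\ \text{rank of }\psi\ \le\ km+2 .$$

We first fix some notation. Let $S\subset\{0,1\}^k$ be non-empty. We regard a member of $S^m$ as a vector in $\mathbb R^{km}$ made of $m$ blocks. The *deficiency* of a non-empty set $T\subset S^m$ is

$$\operatorname{def}T=\log\big(|S|^m/|T|\big).$$

All logarithms and entropies are to base 2.

**3.2 Polyhedron Theorem.** *Suppose that $y\in\{0,1\}^k\setminus S$ is an affine combination of members of $S$. Then there is an $\varepsilon>0$ such that the following holds for all $m\ge1$. If at most $\varepsilon m$ affine functions on $\mathbb R^{km}$ are all positive on a subset of $S^m$ of deficiency at most $\varepsilon m$, then they are simultaneously positive at some point of*

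$$(S\cup\{y\})^m\setminus S^m .$$

**Proof of 3.1 from 3.2:** The conjunction of the flat $\psi_i$ is flat. Two elements compute it, and at most $km$ more read the remaining points. This gives the upper bound.

For the lower bound, assume $m\ge1$. There are at most $k2^{2^k}$ possibilities for the size of a block together with its predicate. So some $m'\ge m/(k2^{2^k})$ blocks carry the same non-flat predicate. Let $S$ be its set of accepted figures, and choose $y$ and $\varepsilon$ as in 3.2. Fix an accepted figure on every other block.

Suppose an adaptive machine computes $\psi$ with $r\le\varepsilon m'$ evaluations. It has at most $2^r$ possible runs. One of them, necessarily accepting, is therefore followed by a subset of $S^{m'}$ of deficiency at most $r$. The figures which follow this run are described by at most $r$ linear inequalities. Since there are only finitely many figures, we may take all the inequalities to be strict.

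By 3.2, some figure with a block equal to $y$ follows the same run, and it is wrongly accepted. Thus $r>\varepsilon m'$. Only finitely many pairs $(S,y)$ occur for a given $k$, so the theorem follows. ∎

Theorem 3.2 is proved in two stages. In Section 4 we find a large set on which each of the affine functions is nearly constant, relative to its own size. Short affine combinations of points of this set cannot leave the polyhedron. In Section 5 we show that one such combination has the required form.

## 4. Margins

**4.1 Margin Theorem.** *Given $S$, a positive integer $K$, and $\eta>0$, there is an $\varepsilon>0$ such that the following holds for all $m$. Let $\ell_1,\dots,\ell_r$ be affine functions, with $r\le\varepsilon m$, which are positive on a set $T_0\subset S^m$ with $\operatorname{def}T_0\le\varepsilon m$. Then there is a set $T\subset T_0$ with $\operatorname{def}T\le\eta m$ such that*

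$$|\ell_j(x)-\ell_j(x')|<\ell_j(z)/K\qquad\text{for all }x,x',z\in T\text{ and all }j .$$

The difficulty comes from large weights. A single $\ell_j$ may range over $m$ or more orders of magnitude. Simply selecting the most common one for each $j$ could cost $r\log m$ in deficiency, which is too much.

We need a lemma saying that a map which is nearly constant on a large set takes few essentially different values on all of $S^m$. For exact values of subset sums, this was discovered by Nederlof, Pawlewicz, Swennenhuis and Węgrzycki [11] and improved by Jain, Sah and Sawhney [12]. The use of iterated sums in the proof is theirs.

**Lemma 4.2.** *Let $L:\mathbb R^{km}\to\mathbb R^r$ be affine, and let $b$ and $t$ be positive integers. Suppose each coordinate of $L$ varies by at most $b$ on a set $T\subset S^m$ of deficiency $d$. Let $n(L)$ be the number of values taken on $S^m$ by the coordinatewise integer part $\lfloor L\rfloor$. Then*

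$$\log n(L)\le 2td+r\log(bt+1)+2|S|m/t .$$

**Proof:** Let $A\subset S^m$ contain one point for each value of $\lfloor L\rfloor$. Let $E=T+\dots+T$, with $t$ summands. If $x+E$ meets $x'+E$, then $L(x)$ and $L(x')$ differ by at most $bt$ in each coordinate. So no point lies in more than $(bt+1)^r$ of the sets $x+E$ with $x\in A$.

Put $s=|S|$, and let $U_0,\dots,U_t$ be independent and uniform on $S$. Let $\nu$ be the distribution of $U_1+\dots+U_t$, and $\nu'$ that of $W=U_0+\dots+U_t$. For $a\in S$, let $n_a$ count the $U_i$ equal to $a$. For $w$ in the support of $\nu'$, symmetry gives

$$\frac{\nu(w-a)}{\nu'(w)}=s\Pr[U_0=a\mid W=w]=\frac{s}{t+1}\,\mathbb E[n_a\mid W=w].$$

Since $n_a$ is binomial, Jensen's inequality yields

$$\sum_w\frac{\nu(w-a)^2}{\nu'(w)}\le\frac{s^2\,\mathbb E[n_a^2]}{(t+1)^2}=1+\frac{s-1}{t+1}\le 1+\frac st .$$

Now pass to the product distributions $\nu^m$ and $\nu'^m$ on $m$ blocks. We have $\nu^m(E)\ge2^{-td}$, because $t$ independent uniform points of $S^m$ all lie in $T$ with that probability. For each $x\in S^m$, the Cauchy–Schwarz inequality gives

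$$2^{-2td}\le\Big(\sum_{w\in x+E}\nu^m(w-x)\Big)^2\le\nu'^m(x+E)\,(1+s/t)^m .$$

Summing over $x\in A$, we obtain $n(L)\,2^{-2td}\le(bt+1)^r(1+s/t)^m$. Take logarithms. ∎

**Proof of Theorem 4.1:** We may assume $r\ge1$. Call a quantity *small* if it is at most $\delta m$, where $\delta$ depends only on $S$, $K$ and $\varepsilon$, and tends to 0 with $\varepsilon$. It suffices to find $T$ of small deficiency. Taking $t$ to be the least integer above $\delta^{-1/2}$ in Lemma 4.2, we have:

$(*)$ If $L$ has $r$ coordinates, each varying by at most $\max(2,K)$ on a set of small deficiency, then $\log n(L)$ is small.

For $x\in T_0$, let $e_j(x)=\lfloor\log\ell_j(x)\rfloor$. Let $U$ be uniform on the whole of $S^m$. For each integer $e$, define the random variable

$$Q_{j,e}=\lfloor 2^{-e}\ell_j(U)\rfloor .$$

Note that $Q_{j,e}$ determines $Q_{j,e'}$ whenever $e\le e'$.

*Step 1.* We group orders of magnitude by the amount of new information they carry. We construct sets $T_0\supset T_1\supset\dots\supset T_r$ and integers $f_j\le c_j$. Write $F_j=Q_{j,f_j}$ and $C_j=Q_{j,c_j}$; these are a fine and a coarse reading of $\ell_j$.

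Suppose the construction has been carried out for indices below $j$, and put

$$h_j(e)=H(Q_{j,e}\mid F_1,\dots,F_{j-1}).$$

Sort the points $x\in T_{j-1}$ by the non-negative integer $\lfloor h_j(e_j(x))\rfloor$. Since $\sum_{a\ge0}(a+2)^{-2}<1$, some value $a_j$ is taken on at least a fraction $(a_j+2)^{-2}$ of $T_{j-1}$. Let $T_j$ be this class. Let $f_j$ and $c_j$ be the least and greatest values of $e_j$ on $T_j$. Then

$$\lfloor h_j(f_j)\rfloor=\lfloor h_j(c_j)\rfloor=a_j .$$

*Step 2.* The deficiency of $T_r$ is small. Indeed, by the chain rule,

$$\sum_j a_j\le\sum_j h_j(f_j)=H(F_1,\dots,F_r)\le km .$$

Concavity of the logarithm then gives

$$\operatorname{def}T_r\le\varepsilon m+2\sum_j\log(a_j+2)\le\varepsilon m+2r\log\Big(2+\frac{km}{r}\Big).$$

The last expression increases with $r$, so it is at most $\varepsilon m+2\varepsilon m\log(2+k/\varepsilon)$.

*Step 3.* The entropy of the fine readings is small. On $T_r$ we have $0<2^{-c_j}\ell_j<2$ for every $j$. By Step 2 and $(*)$, the entropy $H(C_1,\dots,C_r)$ is small. Since $F_i$ determines $C_i$,

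$$H(C_1,\dots,C_r)\ge\sum_jH(C_j\mid F_1,\dots,F_{j-1})\ge\sum_ja_j\ge H(F_1,\dots,F_r)-r .$$

So $H(F_1,\dots,F_r)$ is small as well.

*Step 4.* A random variable of entropy $H$ takes some value with probability at least $2^{-H}$. Hence the fine readings are all constant on some subset of $S^m$ of small deficiency. On this subset, each coordinate of

$$L=\big(K2^{-f_1}\ell_1,\dots,K2^{-f_r}\ell_r\big)$$

varies by at most $K$. By $(*)$, $\log n(L)$ is small.

Let $T$ be a largest subset of $T_r$ on which $\lfloor L\rfloor$ is constant. Its deficiency is at most $\operatorname{def}T_r+\log n(L)$, which is small. For $x,x',z\in T$ we have

$$|\ell_j(x)-\ell_j(x')|<2^{f_j}/K\le\ell_j(z)/K ,$$

where the second inequality holds because $z\in T_j$. ∎

## 5. Cycles; Proof of the Polyhedron Theorem

We must now combine a few members of a large set $T$ so that $y$ appears in some block. The expression for $y$ may involve fractions, yet every block of the combination has to land exactly in $S\cup\{y\}$. We arrange this with the matrix rank argument used to bound the Sperner capacity of a directed cycle, due to Calderbank, Frankl, Graham, Li and Shepp [13] and Blokhuis [14]; see also Alon [15].

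**5.1 Cycle Lemma.** *Let $S$ and $y$ be as in 3.2. There are positive integers $K$ and $q$, and a number $\eta>0$, such that the following holds for all $m\ge1$. Every $T\subset S^m$ with $\operatorname{def}T\le\eta m$ contains points $z,x_1,x_1',\dots,x_K,x_K'$, not necessarily distinct, for which*

$$z+\frac1q\sum_{a=1}^K(x_a-x_a')\ \in\ (S\cup\{y\})^m\setminus S^m .$$

**Proof:**

*Step 1.* Clear denominators in the expression for $y$, and move the negative terms to the other side. This gives an identity

$$u_0+\dots+u_{p-1}=v_0+\dots+v_{p-1},$$

with $u_b\in S$, $v_b\in S\cup\{y\}$ and $v_{p-1}=y$. Choose such an identity with $p$ least. Since $y\notin S$, we have $p\ge2$. Put

$$w_b=\sum_{a<b}(v_a-u_a),\qquad\text{so that}\qquad w_0=w_p=0 .$$

The vectors $w_0,\dots,w_{p-1}$ are distinct. For if $w_b=w_{b'}$ with $b<b'\le p-1$, we could delete the terms numbered $b,\dots,b'-1$ and obtain a shorter identity.

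Each $w_b$ is a rational combination of differences of members of $S$. So there are positive integers $q$ and $n$ such that every $qw_b$ is a sum of exactly $n$ such differences, zero differences being allowed. For a tuple $\xi$ of $2n$ vectors, define

$$W(\xi)=\frac1q\sum_{a=1}^n(\xi_{2a-1}-\xi_{2a}).$$

Choose $\xi^b\in S^{2n}$ with $W(\xi^b)=w_b$. Let $\Gamma=S\times S^{2n}$ and $g=|\Gamma|$. The elements

$$\gamma_b=(u_b,\xi^b),\qquad b=0,\dots,p-1,$$

of $\Gamma$ are distinct. Put $\gamma_p=\gamma_0$.

*Step 2.* Let $M$ be the $\Gamma\times\Gamma$ matrix with 1 on the diagonal, $-1$ at each position $(\gamma_b,\gamma_{b+1})$, and 0 elsewhere. Its rows $\gamma_0,\dots,\gamma_{p-1}$ sum to zero. Hence the tensor power $M^{\otimes m}$ has matrix rank at most $(g-1)^m$.

Order $\Gamma$ so that $\gamma_0<\dots<\gamma_{p-1}$, and order $\Gamma^m$ lexicographically. The only non-zero entry of $M$ below the diagonal is then at $(\gamma_{p-1},\gamma_0)$.

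*Step 3.* Choose $\eta>0$ with $2^{-(2n+1)\eta}g>g-1$. Regard $T^{2n+1}$ as a subset of $\Gamma^m$, the $i$-th letter of a tuple being the tuple of its $i$-th blocks. This subset has more than $(g-1)^m$ elements. The principal submatrix of $M^{\otimes m}$ which it indexes is therefore singular.

The diagonal entries of this submatrix are 1, so it cannot be triangular. Thus there are $\alpha=(z,\xi)$ and $\alpha'=(z',\xi')$ in $T^{2n+1}$ with

$$\alpha>\alpha'\qquad\text{and}\qquad M(\alpha_i,\alpha_i')\ne0\ \text{ for every }i .$$

*Step 4.* Consider the $i$-th block of $x^*=z+W(\xi')-W(\xi)$.

*Case 1.* If $\alpha_i=\alpha'_i$, it equals the $i$-th block of $z$, which lies in $S$.

*Case 2.* If $(\alpha_i,\alpha_i')=(\gamma_b,\gamma_{b+1})$, it equals $u_b+w_{b+1}-w_b=v_b$, which lies in $S\cup\{y\}$.

At the first position where $\alpha$ and $\alpha'$ differ, we have $\alpha_i>\alpha_i'$. This forces Case 2 with $b=p-1$, so that block equals $y$. Finally, $x^*$ has the stated form with $K=2n$. ∎

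**Proof of Theorem 3.2:** Take $K$, $q$ and $\eta$ from the Cycle Lemma, and then $\varepsilon$ from the Margin Theorem. Given the functions $\ell_j$, let $T$ be the set supplied by the Margin Theorem. Let $x^*$ be the combination of its members supplied by the Cycle Lemma. For every $j$,

$$\ell_j(x^*)=\ell_j(z)+\frac1q\sum_{a=1}^K\big(\ell_j(x_a)-\ell_j(x'_a)\big)>\ell_j(z)-\frac{\ell_j(z)}q\ge0 .\qquad∎$$

## 6. Infinite Retinas; the Gap Theorem

Let the infinite retina be $\mathbb Z^2\times\Lambda$, where $\Lambda$ is a finite set of layers. One layer gives the usual grid of squares. Two layers give the horizontal and vertical segments of a line drawing. Translations act on $\mathbb Z^2$, and distances are measured there in the maximum norm. Put $R_N=\{1,\dots,N\}^2\times\Lambda$. The rank of $\psi$ on $R_N$ means that of its restriction to figures contained in $R_N$.

**Definition 6.1.** A predicate $\psi$ is *separable* if $\psi(\emptyset)=1$ and there is a positive integer $D$ such that

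$$\psi(X\cup Y)=\psi(X)\wedge\psi(Y)$$

whenever $X$ and $Y$ are more than $D$ apart.

For example, suppose $\psi$ requires every window of some fixed size to show a pattern from a given list, which includes the blank pattern. Then $\psi$ is separable. These are the translation invariant, diameter-limited cases of the conjunctively local predicates of [2]. Any predicate of the form "every component of $X$ has property $P$" is also separable.

**6.2 Gap Theorem.** *Let $\psi$ be separable and translation invariant.*

(i) *If $\psi$ is flat, then a single machine of rank at most 2 computes $\psi$ on all the $R_N$.*

(ii) *If $\psi$ is not flat, then there is a $c>0$ such that, for all large $N$, both the rank and the adaptive rank of $\psi$ on $R_N$ lie between $c|R_N|$ and $|R_N|$.*

**Proof:** Part (i) is Theorem 2.3.

For (ii), some rejected figure $Y$ is an affine combination of finitely many accepted ones. After a translation, all these figures lie in some $R_b$. So the restriction of $\psi$ to $R_b$ is not flat.

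Place $m=\lfloor N/(b+D)\rfloor^2$ translates of $R_b$ in $R_N$, any two more than $D$ apart, and leave the rest of the retina blank. On figures within these blocks, $\psi$ is the conjunction of $m$ copies of its restriction to $R_b$. Now apply Theorem 3.1. ∎

The gap remains if the machine may first extract arbitrary local features. Call an element *$d$-limited* if it applies a threshold to a weighted sum of predicates, each of which examines one $d\times d$ window. This is the diameter-limited perceptron of [2].

**Theorem 6.3.** *Let $\psi$ be separable and translation invariant, and fix $d$. Either two $d$-limited elements determine $\psi$ on every $R_N$, or there is a $c>0$ such that, for large $N$, at least $c|R_N|$ such elements are needed, even adaptively.*

**Proof:** Form a new retina whose points are the non-empty sets fitting in a $d\times d$ window. Let $X^*$ consist of those sets which are contained in $X$. Every predicate on a window is a linear combination of a constant and the masks $\lceil P\subset X\rceil$. So the $d$-limited elements are exactly the linear threshold functions of $X^*$.

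Suppose first that no rejected $Y$ has $Y^*$ in the affine hull of $\{X^*:\psi(X)=1\}$. Membership in this hull is a flat predicate on the new retina, and Theorem 2.3 supplies two elements.

Otherwise, choose such a $Y$, and choose $R_b$ as before. Put

$$S=\{X^*:X\subset R_b,\ \psi(X)=1\},\qquad y=Y^* .$$

Space the translates of $R_b$ more than $\max(D,d)$ apart, so that $X\mapsto X^*$ acts block by block. Each point of $S^m$ is then $Z^*$ for an accepted figure $Z$. Each point of $(S\cup\{y\})^m\setminus S^m$ is $Z^*$ for a rejected one. Theorem 3.2 now gives the bound, by the argument used for 3.1. ∎

## 7. Examples; Figures in Context

**(a) Closed curves.** The predicate $\psi_{\rm turn}$ is given by linear equations, so it has rank at most 2.

For $\psi_{\rm even}$, let $A$ and $B$ be the boundaries of two unit squares with a common side $e$. Let $C$ be the boundary of the rectangle they form. Then

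$$\{e\}=\tfrac12(A+B-C+\emptyset).$$

The four figures on the right are accepted and $\{e\}$ is not. Hence $\psi_{\rm even}$ has adaptive rank proportional to $|R|$.

A machine which tosses coins does exponentially better. It can add up, modulo 2, a random subset of the parity conditions at the grid points. The sum is the parity of $|X\cap P|$ for some set $P$, and binary search finds $|X\cap P|$ with $O(\log|R|)$ evaluations. An accepted figure always passes this test, and a rejected one fails with probability $1/2$. Thus $\psi_{\rm even}$ has logarithmic randomized, but linear deterministic, linear decision tree depth. The same random test is the communication protocol mentioned in Section 1.

**(b) A flat local predicate with one layer.** Read each row of $X$ as a Laurent polynomial $P(z)$ with coefficients 0 and 1. Accept $X$ if every row is divisible by $G(z)=1+z+z^3$. Divisibility is a linear condition, so this predicate is flat.

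It is also defined by windows. The polynomial $G$ has no zero on the unit circle, since at such a zero $z$ and $z^3$ would have to be the two primitive cube roots of unity. So $1/G$ has an absolutely summable Laurent series there. Let $J$ be a finite part of this series such that the omitted coefficients have absolute sum less than $1/2$. Let $Q$ be obtained by rounding the coefficients of $JP$ to the nearest integers.

If $G$ divides $P$, the quotient has integer coefficients, and therefore equals $Q$. So $G$ divides $P$ if and only if $GQ=P$. Each coefficient of this equation involves only a bounded window of $X$.

**(c) Tilings.** The predicate $\lceil X$ can be tiled by dominoes$\rceil$ is separable. Numbering the squares along a row, we have

$$\{1,4\}=\{1,2\}-\{2,3\}+\{3,4\}.$$

So its rank is proportional to $|R|$.

**(d) Figures in context.** Let $\psi$ be translation invariant, and let $\psi_{\text{in context}}$ say that some component of $X$ satisfies $\psi$. Its negation is separable, so Theorem 6.2 applies to every such predicate.

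Abelson treats the case where a connected figure satisfying $\psi$ splits into two connected figures $A$ and $B$ which do not. He rules out uniform machines, and for bounded weights obtains growth of order $\log\log|R|$ [1, §§9–10]. In this case $A\cup B=A+B-\emptyset$, so the negation is not flat. The rank is therefore proportional to $|R|$, whatever the weights. (This case contains set disjointness, so [5] already gives order $|R|/\log|R|$.)

**(e) Separability is needed.** The translation invariant predicate

$$\lceil X\text{ lies in one row and has no two adjacent points}\rceil$$

has rank of order $N=\sqrt{|R_N|}$. For the upper bound, ask of each row whether it is occupied, and of each pair of neighboring columns whether it contains at least two points. For the lower bound, apply Theorem 3.1 to separated pairs of adjacent points in one row.

## 8. Conclusion

Stratification appears in [1] as an exception among impossibility results. For conjunctions of independent conditions of bounded size, we have shown that it is the only exception. Any number of linear equations can share two threshold elements, and every other condition must be paid for at a fixed positive rate. Neither large weights, nor depth, nor adaptive choice removes this cost, although Example (a) shows that randomness sometimes does.

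Two questions remain. Our constants $c_k$ are very small, and we do not know their true dependence on $k$. Also, the proof of Theorem 6.3 needs each feature to lie within one block. We do not know whether the gap persists when the elements are perceptrons of bounded order but unlimited diameter.
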